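# A counting proof of the mistake bound for revising projective DNF with noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Sloan and Szörényi that their algorithm RevPCNF revises projective formulas in the presence of false labels. The proof applies one counting lemma to both levels of the algorithm, uses no potential function, and yields a smaller bound.

## 1 Introduction

An on-line learner predicts the labels of a sequence of instances and is judged by the number of its mistakes. Three requirements on such a learner matter here: attribute efficiency, revision, and tolerance of noise.

Attribute efficiency asks that the mistake bound grow only slowly with the number $n$ of variables. Littlestone's Winnow [2] achieves this for disjunctions. Valiant [7] obtained it for projective DNF by composing learners on two levels.

Revision asks that a learner who starts from a nearly correct formula pay only for the number $e$ of edits that the formula needs, however large the formula is. Sloan, Szörényi and Turán [5] gave a revision algorithm for projective DNF; see also [6].

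Noise tolerance asks that the learner survive some number $F$ of false labels. For this purpose Sloan and Szörényi [4] designed the algorithm RevPCNF, which works with the dual class of $k$-projective CNFs. Their main theorem states that it makes
$$O\big((F(e+F)\,k\log n)^2\big)$$
mistakes. Here $F$ has to be read as a positive upper bound on the number of false labels, since the expression vanishes at $F=0$.

The only earlier argument we know for this theorem is the one in [4]. It analyses part of the lower level with a potential function inspired by Auer and Warmuth [1]. It then states modified versions of that analysis for the rest of the lower level and for the top level, and composes the bounds.

We prove, for the same algorithm, the stronger bound
$$O\big((e+F+1)^2(F+k\log n)\big).$$
The proof rests on a single lemma about a single copy of Winnow. Its method is Littlestone's [2]: promotions are counted by the growth of individual weights, and demotions by the supply of total weight. Two observations about the lower level are taken from [4] and proved again here: few relevant weights ever fall below $1/2$, and the projections that should be deleted can dilute an update only by a limited factor. The new steps are to carry the first observation up to the top level, and to charge the top level for each lower-level update separately. This way of charging is in the spirit of the attribute-error bounds in [1, 3, 5].

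Section 2 fixes the notation. Section 3 describes the algorithm and contains the whole proof. Section 4 has some closing remarks.

## 2 Preliminaries

Throughout, $n\ge2$ and $1\le k\le n$. Vectors are in bold face, and a clause is identified with its set of literals. A *projection* is a clause of $k$ literals on distinct variables. There are $N=2^k\binom nk\le(2n)^k$ projections.

A *$k$-PCNF* is a conjunction $\varphi$ of clauses $\rho\lor c$, where $\rho$ is a projection and $c$ is a clause, such that for each of these clauses
$$\rho(\mathbf x)=0\quad\Longrightarrow\quad\varphi(\mathbf x)=c(\mathbf x).\tag{1}$$
The $k$-projective DNFs are the negations of the $k$-PCNFs, so everything below transfers to them by negating labels and predictions.

The learner is given an *initial* $k$-PCNF $\varphi_0$, and the *target* $k$-PCNF $\varphi$ is unknown. Write
$$
\varphi_0=\bigwedge_{i=1}^{\ell+d}(\rho_i\lor c_i),\qquad
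\varphi=\bigwedge_{i=1}^{\ell}(\rho_i\lor c_i^*)\ \land\ \bigwedge_{j=1}^{a}(\rho'_j\lor c'_j),
\tag{2}
$$
where the projections $\rho_1,\dots,\rho_{\ell+d},\rho'_1,\dots,\rho'_a$ are distinct, and put $s=\ell+d$. We call $\rho_1,\dots,\rho_\ell$ *kept* and $\rho'_1,\dots,\rho'_a$ *added*. Together these are the *target projections*. The revision distance is
$$
e=\operatorname{dist}(\varphi_0,\varphi)=d+\sum_{i=1}^{\ell}|c_i\oplus c_i^*|+\sum_{j=1}^{a}\max(|c'_j|,1),
$$
where $\oplus$ denotes symmetric difference.

In each trial the learner sees some $\mathbf x\in\{0,1\}^n$, predicts a bit $\hat y$, and receives a label $y$. It makes a *mistake* if $\hat y\ne y$. The label is *correct* if $y=\varphi(\mathbf x)$, and *false* otherwise.

## 3 Algorithm and analysis

Both algorithms in this section are those of [4]. We describe the subroutine first and the two-level algorithm after it.

### 3.1 Revising disjunctions—Algorithm RevWinn

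An instance of RevWinn keeps a vector $\mathbf w$ of weights, one for each input coordinate. It is initialized from a disjunction and a parameter $\delta$. The coordinates occurring in the disjunction get weight $1$, and the others get weight $\delta$.

On a Boolean input $\mathbf z$ the instance outputs $1$ if $\mathbf w\cdot\mathbf z\ge1/2$, and $0$ otherwise. Weight $i$ is *active* if $z_i=1$. An *update of rate* $\alpha\in(0,1]$ multiplies every active weight by
$$1\pm\frac{\alpha}{4\,\mathbf w\cdot\mathbf z}.$$
The sign is plus if the output was $0$ (a *promotion*), and minus if the output was $1$ (a *demotion*). A promotion with $\mathbf z=\mathbf 0$ changes nothing, but we still count it as an update.

We need three properties of this rule.

- **(W1)** A promotion adds at most $\alpha/4$ to the sum of the weights. A demotion removes exactly $\alpha/4$.
- **(W2)** A promotion multiplies each active weight by at least $1+\alpha/2\ge2^{\alpha/2}$. A demotion multiplies it by at least $1-\alpha/2\ge2^{-\alpha}$. Both inequalities follow from the convexity of the exponential function.
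- **(W3)** A weight that is active in a promotion is below $1/2$ beforehand, and so below $3/4$ afterwards. Hence weights that start in $(0,1]$ stay in $(0,1]$.

### 3.2 Algorithm RevPCNF

The lower level has one instance of RevWinn for each projection $\rho$, called the *$\rho$ instance*. Its input is the vector of values of the $2n$ literals on $\mathbf x$. For $i\le s$, the $\rho_i$ instance is initialized from $c_i$ with $\delta=1/(2ns)$. Every other lower-level instance is initialized from the empty disjunction with $\delta=1/(2n)$.

The top level revises a conjunction. Written out by De Morgan's rule, it is an instance of RevWinn with one weight for each projection. The weights of $\rho_1,\dots,\rho_s$ start at $1$, and the others start at $1/(2N)$.

**Algorithm RevPCNF: one trial, on input $\mathbf x$.**

1. For each projection $\rho$, set $u_\rho=1$ if $\rho(\mathbf x)=0$ and the $\rho$ instance outputs $0$. Otherwise set $u_\rho=0$.
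2. Predict the negation of the output of the top instance on $\mathbf u$, and receive the label $y$.
3. If the prediction differs from $y$, make the following updates.
   - Update the top instance with rate $1$. This is a promotion if $y=0$ and a demotion if $y=1$.
   - Update every $\rho$ instance for which $\rho(\mathbf x)=0$ and whose output differs from $y$. If $m$ of these belong to $\rho_1,\dots,\rho_s$, then those $m$ use rate $1/m$. The others use rate $1$.

In the notation of [4], $u_\rho=1-v_\rho$.

**Theorem 1** *Let $\varphi_0$ and $\varphi$ be the $k$-PCNFs in (2), and let $e=\operatorname{dist}(\varphi_0,\varphi)$. In every run with at most $F$ false labels, RevPCNF makes at most*
$$104\,(e+F+1)^2\,\big(F+(k+1)\log_2(2n)\big)$$
*mistakes. For $F\ge1$ this is $O\big(F(e+F)^2k\log n\big)$, and in particular $O\big((F(e+F)k\log n)^2\big)$.*

We first prove a lemma about one instance of RevWinn, and then return to the theorem.

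Suppose that some of the weights of an instance have been declared *relevant*. Call an update *misleading* if it is a promotion in which no relevant weight is active, or a demotion in which some relevant weight is active. Call a weight *light* if it is relevant and is below $1/2$ at some moment of the run. By (W3), every promotion that is not misleading has an active light weight.

**Lemma 2** *Let an instance of RevWinn with initial weights in $[2^{-L},1]$ undergo finitely many updates. Let $W$ be the initial sum of its irrelevant weights, $B$ the total rate of its misleading updates, and $D_i$ the total rate of the demotions in which weight $i$ is active. Then the total rate of all its updates is at most*
$$4W+2B+4\sum_{i\text{ light}}(L+D_i).$$

**Proof:** Let $P$ and $D$ be the total rates of the promotions and of the demotions, respectively, that are not misleading.

Let $P_i$ be the total rate of the promotions in which weight $i$ is active. By (W2) and (W3), the final value of this weight lies between $2^{-L+P_i/2-D_i}$ and $1$. Therefore
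$$P\le\sum_{i\text{ light}}P_i\le2\sum_{i\text{ light}}(L+D_i).$$

By (W1), the irrelevant weights together gain at most $(P+B)/4$ and lose at least $D/4$. Their sum stays nonnegative, so $D\le4W+P+B$. The total rate is thus $P+D+B\le4W+2B+2P$. □

**Proof of Theorem 1:** It suffices to consider a finite run. Put $K=e+F+1$ and $L=(k+1)\log_2(2n)$. Since $s\le N\le(2n)^k$, all initial weights lie in $[2^{-L},1]$.

For each clause $\rho\lor c$ of $\varphi$, call the $\rho$ instance a *target instance*, and declare its weights for the literals of $c$ relevant. In the top instance, declare the weights of the target projections relevant. The following hold in every trial with a correct label.

**(a)** *No update of a target instance is misleading.* An update requires $\rho(\mathbf x)=0$, and then $y=c(\mathbf x)$ by (1).

**(b)** *If the top weight of a target projection $\rho$ is demoted, then the $\rho$ instance is promoted.* Indeed, in this case $y=1$ and $u_\rho=1$. By (a), the $\rho$ instance then has a light weight.

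**(c)** *If the top update is misleading, then some target instance is updated.* For a demotion this follows from (b). For a promotion we have $\varphi(\mathbf x)=y=0$, so $\rho(\mathbf x)=0$ for some target projection $\rho$. As the promotion is misleading, $u_\rho=0$. So the $\rho$ instance outputs $1$ and is updated.

*Each level has at most $K$ light weights.* Let $g=\sum_{i\le\ell}|c_i^*\setminus c_i|$. All but $g$ of the relevant weights of the kept instances start at $1$. By (a) they decrease only on false labels, and each false label takes at most $m\cdot\frac1{4m}=\frac14$ from all of them together. A weight starting at $1$ must lose more than $1/2$ to become light. So the kept instances have at most $g+F/2$ light weights, and all target instances together have at most $g+F/2+\sum_j|c'_j|\le K$.

At the top, set aside the $a$ added projections and the at most $g+F/2$ kept projections whose instances have a light weight. The remaining relevant top weights start at $1$, and by (b) they decrease only on false labels. They lose at most $F/4$ in all, so at most $F/2$ of them are light. The top instance therefore has at most $a+g+F\le K$ light weights.

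*The lower level.* Let $R$ be the total rate of all updates of target instances. We sum Lemma 2 over these instances. Their irrelevant weights initially add up to at most $\sum_{i\le\ell}|c_i\setminus c_i^*|+\ell/s+a\le K$. In any one trial their rates add up to at most $1+a\le K$. Hence, by (a), their misleading updates have total rate at most $KF$, and each light weight has $D_i\le F$. This gives
$$R\le4K+2KF+4K(L+F)\le8K(L+F).$$

Let $p_t$ be the number of target instances updated in trial $t$, and let $q_t=\min(p_t,K)$. In that trial $m\le p_t+d\le p_t+K$. The rates of the $p_t$ updates therefore add up to at least $p_t/(p_t+K)\ge q_t/(2K)$, and so
$$Q:=\sum_tq_t\le2KR\le16K^2(L+F).$$

*The top level.* The number $M$ of mistakes equals the total rate of the updates of the top instance. For this instance $W\le d+1/2\le K$, and $B\le F+Q$ by (c). A trial with a false label demotes at most $K$ light weights. By (b), a trial $t$ with a correct label demotes at most $\min(p_t,K)=q_t$ of them. Thus $\sum_{i\text{ light}}D_i\le KF+Q$, and Lemma 2 gives
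$$
M\le4K+2(F+Q)+4(KL+KF+Q)\le8K(L+F)+6Q\le104K^2(L+F).\qquad\square
$$

## 4 Concluding remarks and open problems

The last step of the proof is also where the bound improves. In [4], a trial with a lower-level error counts as a false label for the top instance. The lower-level estimate $F'=O(eF(e+F)k\log n)$ is then inserted into a top-level bound $O(F'(e+F')\log N)$. Carried out directly, this substitution gives $O(e^2F^2(e+F)^2(k\log n)^3)$, which exceeds the bound stated there by a factor $e^2k\log n$. In the proof above, the lower level enters only linearly, through $Q$, so the stated bound is obtained in full.

The proof uses only two facts about the values of $\delta$: they are at least $2^{-L}$, and they keep the initial irrelevant weight on each level at most $K$. So it applies equally to monotone subclauses, or if the top instance is also given the negated inputs. Halving the values of $\delta$ to account for negated literals only increases $L$ by $1$.

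We have not tried to optimize the constant, and we do not know whether the quadratic dependence on $e$ is necessary for RevPCNF. One factor $K$ comes from converting rates into numbers of updates, because the $d$ projections that should be deleted take a share of the rate. It would be interesting to know whether an adversary can force this loss, or whether another way of sharing the rate gives a bound linear in $e$ for fixed $F$.
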